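# MAP Assignments as Tree Minimisers in Dual Decomposition for Binary Pairwise MRFs

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum a posteriori (MAP) inference in a Markov random field (MRF) is often approached by dual decomposition (DD), which distributes the energy over trees and uses their minimisers as candidate solutions. If the underlying linear programming (LP) relaxation is not tight, no assignment minimises all the tree subproblems at once. We ask whether a MAP assignment still minimises one of them at a suitably chosen dual optimum. For binary pairwise MRFs whose edge potentials are shared proportionally among at least two spanning forests, we prove that this holds for all but at most $\nu$ of the subproblems, where $\nu$ is the largest number of node-disjoint cycles in the graph. The bound is sharp for every connected graph. A subproblem that receives at most half of every edge lying on a cycle is never an exception, and the constant one half is optimal. Both guarantees fail with three labels.

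## 1 Introduction

Many problems in computer vision, language processing and computational biology amount to minimising the energy of a discrete MRF. This task, MAP inference, is NP-hard and is commonly replaced by its LP relaxation. DD [7, 11] solves the relaxation by splitting the model into trees and adjusting Lagrange multipliers that encourage the trees to agree.

Bauer, Nakajima, Görnitz and Müller [1] studied the tree minimisers when the relaxation is not tight. They showed that, at a dual optimum, each tree has a minimiser that extends the integral part of a given LP solution. On this basis they recommend evaluating the minimisers of spanning trees and keeping the best one. They also remark that using more trees improves the chance of a good result.

Their theorem says that a tree minimiser can be partly correct. We ask whether it can be entirely correct. A tree *sees* an assignment if that assignment minimises its subproblem at some dual optimum, and it is *blind* to the assignment otherwise. If all trees are blind to the MAP assignment, then no choice of optimal multipliers and no rule for breaking ties will produce it.

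For binary pairwise MRFs and the proportional decompositions of Section 2.2, we obtain the following results:

- A tree sees every MAP assignment, for all potentials, if and only if it receives at most half of each edge that lies on a cycle.
- If $r$ trees are blind to a MAP assignment, the model has $r$ node-disjoint frustrated cycles. Hence, in any decomposition with more trees than the graph has node-disjoint cycles, some tree sees it.
- Any assignment can be converted in polynomial time into one of no larger energy that minimises a suitable spanning tree at a dual optimum.

The first two results concern existence. The dual optimum may depend on the tree and on the MAP assignment, and we give no efficient way of finding it.

## 2 Notation and Background

### 2.1 MAP Inference as an Optimisation Problem

Let $G=(\mathcal V,\mathcal E)$ be a connected simple graph with $n\ge2$ nodes, and let $\nu(G)$ be its largest number of node-disjoint cycles. Except in Theorem 5, all variables are binary. A MAP assignment $x^*$ minimises the real-valued energy
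$$E(x)=\sum_{i\in\mathcal V}\theta_i(x_i)+\sum_{e=ab\in\mathcal E}\theta_e(x_a,x_b).$$

Writing $\bar x_i=1-x_i$, we set
$$c_e(x)=\theta_e(x_a,x_b)+\theta_e(\bar x_a,\bar x_b)-\theta_e(x_a,\bar x_b)-\theta_e(\bar x_a,x_b).$$
The edge $e$ is *satisfied* by $x$ if $c_e(x)<0$ and *violated* if $c_e(x)>0$. A cycle is *frustrated* if an odd number of its edges are violated and the others are satisfied. Flipping a node changes the sign of $c_e$ on its incident edges, so frustration does not depend on $x$.

To obtain the LP relaxation, write $E$ as a multilinear polynomial. Replace each $x_i$ by $y_i\in[0,1]$, and each product $x_ax_b$ by a variable between $(y_a+y_b-1)_+$ and $\min(y_a,y_b)$. Here $t_+=\max(t,0)$. We denote the optimal value by $g^*$ and use two standard facts. The relaxation is exact on forests [11], and it always has an optimal solution with $y\in\{0,\frac12,1\}^{\mathcal V}$ [2, 4].

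### 2.2 Optimisation via Dual Decomposition

A *decomposition* consists of $m\ge2$ forests $\mathcal T_1,\dots,\mathcal T_m$ in $G$, each containing all nodes, together with *shares* $\rho^j_e\ge0$. We require $\sum_j\rho_e^j=1$, and $\rho_e^j>0$ exactly when $e\in\mathcal T_j$. We call the forests trees, and say *spanning tree* when they are connected. The unary potentials are split arbitrarily as $\theta_i=\sum_j\theta_i^j$, and
$$E_j(x)=\sum_i\theta^j_i(x_i)+\sum_{e=ab}\rho^j_e\,\theta_e(x_a,x_b).$$
An edge is *heavy* for tree $j$ if $\rho_e^j>\frac12$. For a set $J$ of trees we write $\rho_e^J=\sum_{j\in J}\rho^j_e$.

Given multipliers $u^1,\dots,u^m\in\mathbb R^{\mathcal V}$ with $\sum_ju^j=0$, subproblem $j$ is to minimise $E_j(x)+u^j\cdot x$. A *dual optimum* is a maximiser of
$$g(u)=\sum_{j=1}^m\min_x\big(E_j(x)+u^j\cdot x\big).$$
The maximum equals $g^*$ [7, 11].

An *optimal reparametrisation* is a family of nonnegative functions $\psi_e(x_a,x_b)$, each differing from $\theta_e$ by an affine function, such that $E=g^*+\sum_e\psi_e$. One exists by LP duality, after merging each unary term into an incident edge. It yields a dual optimum for any decomposition: choose $u^j$ so that subproblem $j$ becomes $\sum_e\rho^j_e\psi_e$ plus a constant.

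## 3 Connections between MAP Assignments and Tree Minimisers

Subsection 3.1 recalls the known case. The new results are in Subsection 3.2, and their proofs are in the supplementary material.

### 3.1 Case 1: The LP Relaxation is Tight

At a dual optimum, consider how far $x^*$ lies above the minimum of each subproblem. These nonnegative amounts add up to $E(x^*)-g^*$, which gives the following lemma.

**Lemma 1.** *At a dual optimum, a MAP assignment $x^*$ minimises all subproblems if and only if $E(x^*)=g^*$.*

### 3.2 Case 2: The LP Relaxation is Not Tight

Now some trees must carry the gap, and the question is which trees can be relieved of it.

**Theorem 1.** *Let $x^*$ be a MAP assignment of a binary pairwise MRF, and let $J$ be a proper subset of the trees in a decomposition. Suppose that $\rho_e^J\le\frac12$ for every edge $e$ that is violated by $x^*$ and whose endpoints are joined by a path of satisfied edges. Then there is a single dual optimum at which $x^*$ minimises every subproblem in $J$.*

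Every edge in the hypothesis lies on a cycle. So a tree with no heavy edge on a cycle sees all MAP assignments. For example, this applies to every tree if each edge is divided equally among two or more trees.

The hypothesis also holds, whatever the shares, for a spanning tree with the largest possible number of edges satisfied by $x^*$. Such a tree connects each component of the satisfied edges using satisfied edges only, so it has no violated edge inside a component.

Theorem 1 may say nothing when all trees have heavy edges, as in edge-disjoint decompositions. Our main result covers all decompositions.

**Theorem 2.** *If $r$ trees of a decomposition are blind to a MAP assignment of a binary pairwise MRF, then the model has $r$ node-disjoint frustrated cycles. They can be chosen within the fractional part of one optimal LP solution.*

Thus at least $m-\nu(G)$ trees see $x^*$. If the LP solution is unique and has fractional part $\mathcal F$, at least $m-|\mathcal F|/3$ do. This gives a precise sense in which more trees help. The next theorem shows that blind trees do occur.

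**Theorem 3.** *For a set $I$ of trees in a decomposition, consider the following statements.*

*(i) There are node-disjoint cycles $C_j$, $j\in I$, such that $C_j$ contains an edge heavy for $j$.*

*(ii) For some binary potentials, all trees in $I$ are blind to the same MAP assignment.*

*Then (i) implies (ii), even for a nonempty open set of potentials with a unique MAP assignment. If $|I|\le3$, then (ii) also implies (i).*

The case $|I|=1$ shows that the threshold $\frac12$ is exact. Theorems 2 and 3 also determine the worst case on every graph.

**Corollary 1.** *Suppose that $G$ can be covered by $m\ge2$ spanning trees. Over all decompositions into $m$ spanning trees and all binary potentials, the largest number of trees blind to a MAP assignment is $\min(m,\nu(G))$.*

If we may choose the tree, spanning tree minimisers can match the output of any other algorithm.

**Theorem 4.** *Given a binary pairwise MRF with rational potentials and any assignment $x$, one can compute in polynomial time an assignment $x'$, a spanning tree $\mathcal T$ and an optimal reparametrisation $\psi$ such that $E(x')\le E(x)$ and $\psi_e(x')=0$ for all $e\in\mathcal T$. In particular, $\mathcal T$ sees $x'$ in every decomposition that contains $\mathcal T$.*

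Finally, the restriction to two labels is necessary.

**Theorem 5.** *There is a pairwise MRF with six nodes, three labels and a unique MAP assignment such that, in every decomposition into spanning trees, all trees are blind to that assignment.*

## 4 Related Work

It is classical that an assignment on which all trees agree is optimal [7, 11]. For non-tight relaxations, earlier guarantees mostly concern part of the variables. Hammer, Hansen and Simeone [4] proved persistency of the integral part for binary pairwise energies. Kolmogorov and Wainwright [6] obtained persistent variables from weak tree agreement, and Bauer et al. [1] related the integral part to the minimisers in DD. Swoboda et al. [10] certify partial optimality in more general models. Weiss, Yanover and Meltzer [13] give conditions for recovering a full MAP assignment by solving a separate problem on the tied nodes. These works do not say whether a tree subproblem has a minimiser that is correct on the fractional nodes too. We are not aware of earlier results on this question.

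In integer programming, Sweeney and Murphy [9] search for an optimum among the near-minimisers of the Lagrangian. Larsson and Patriksson [8] give optimality conditions in which the total deviation equals the duality gap. These results control the sum of the deviations over all subproblems. Theorems 1 and 2 show when the deviation of an individual subproblem can be made zero without leaving the dual optimal set.

For Ising models without unary terms, it is elementary that the satisfied edges of a ground state connect the graph of nonzero couplings, since otherwise flipping a component would lower the energy. Theorems 1 and 4 extend this observation to arbitrary unary terms, where that flipping argument fails.

Our proofs use level-set rounding, Harary's theorem on balanced signed graphs [5], the augmenting paths of roof duality [2], and the summation argument behind the Chevalley–Warning theorem [12].

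## 5 Numerical Validation

We illustrate the results on an example that can be solved by hand. Let $[\cdot]$ denote an indicator, take $0<\rho<1$, and decompose a frustrated triangle as
$$E_1=2[x_1\ne x_2]+\rho[x_1=x_3],\qquad E_2=2[x_2\ne x_3]+(1-\rho)[x_1=x_3].$$
The assignment $x^*=000$ is optimal with energy $1$, while $g^*=0$.

Each $E_j$ vanishes on a pair of complementary assignments. Averaging over these pairs shows that $u$ is optimal exactly when both members of each pair minimise their subproblem. This gives $u^1=-u^2=(\tau,0,\tau)$ with $|\tau|\le\min(\rho,1-\rho)$. The two minima are then $\tau$ and $-\tau$, and the values at $x^*$ are $\rho$ and $1-\rho$.

| Share | Tree 1 | Tree 2 |
|---|---|---|
| $\rho<1/2$ | sees $x^*$ at $\tau=\rho$ | blind |
| $\rho=1/2$ | sees $x^*$ at $\tau=1/2$ | sees $x^*$ at $\tau=-1/2$ |
| $\rho>1/2$ | blind | sees $x^*$ at $\tau=\rho-1$ |

A tree becomes blind exactly when its share of the violated edge passes the threshold of Theorem 1. The two trees are never both blind, in line with Theorem 2.

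The experiment in [1] decomposes a grid into its horizontal and its vertical edges. On the $3\times3$ grid any two cycles meet, so one of the two subproblems always sees a given MAP assignment. The $5\times5$ grid used in [1] contains two disjoint squares. By Theorem 3, both subproblems are blind there for an open set of potentials.

## 6 Conclusion

We asked whether the tree minimisers of DD include a MAP assignment when the relaxation is not tight. For binary pairwise MRFs with proportionally shared edges, we have shown that:

- all but at most $\nu(G)$ trees have a given MAP assignment as a minimiser at some dual optimum, and this bound is sharp;
- an individual tree has this property for all potentials exactly when none of its heavy edges lies on a cycle;
- any assignment can be matched in energy, in polynomial time, by a minimiser of a suitable spanning tree at a dual optimum.

We have determined how many trees can be blind together. We have characterised which trees these can be only for sets of size at most three. Whether (ii) implies (i) in Theorem 3 for larger sets remains open.

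---

# Supplementary Material

Theorems 1 to 3 rest on the two lemmas below. Relabel the variables so that $x^*=0$, and subtract constants so that $E_j(0)=0$ for all $j$. Neither step changes which trees see $x^*$. We identify sets of nodes with their indicator vectors, so $E(X)\ge0$ for every $X\subseteq\mathcal V$.

Let $c_e=c_e(0)$, and let $\mathcal E^-$ and $\mathcal E^+$ be the satisfied and the violated edges. Applying $2x_ax_b=x_a+x_b-|x_a-x_b|$ on $\mathcal E^-$ gives, for suitable vectors $h^j$,
$$E_j(x)=\phi_j(x)+\sum_{e=ab\in\mathcal E^+}\rho^j_ec_ex_ax_b,\qquad \phi_j(y)=h^j\cdot y+\tfrac12\sum_{e=ab\in\mathcal E^-}\rho^j_e|c_e|\,|y_a-y_b|.$$
Put $\phi=\sum_j\phi_j$. As a set function, $\phi$ is submodular. Fix a set $F$ that minimises it, and let $\phi_0=\phi(F)$. For a proper subset $J$ of the trees, define
$$\lambda(J)=\min_{y\in[0,1]^{\mathcal V}}\ \phi(y)+\sum_{e=ab\in\mathcal E^+}(1-\rho^J_e)\,c_e\,(y_a+y_b-1)_+. \tag{1}$$
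This is the LP relaxation of a binary pairwise energy with the edge variables eliminated. In particular, $\lambda(\emptyset)=g^*$.

**Lemma 2.** *The maximum of $g(u)$ over those $u$ at which $0$ minimises every subproblem in $J$ is attained and equals $\lambda(J)$.*

*Proof.* Let $L_j(y)=\phi_j(y)+\sum_{e=ab\in\mathcal E^+}\rho^j_ec_e(y_a+y_b-1)_+$. By exactness on forests, the minimum of subproblem $j$ equals that of $L_j(y)+u^j\cdot y$ over $[0,1]^{\mathcal V}$.

We have $L_j\ge\phi_j$, with equality on $[0,\frac12]^{\mathcal V}$, and $\phi_j$ is positively homogeneous. Hence $\inf_{y\ge0}(\phi_j(y)+u^j\cdot y)$ is $0$ if the assignment $0$ minimises subproblem $j$, and is $-\infty$ otherwise.

The maximisation in the lemma is therefore the Lagrangian dual of minimising
$$\sum_{j\in J}\phi_j(y^j)+\sum_{j\notin J}L_j(y^j)$$
subject to $y^1=\dots=y^m$, where $y^j\ge0$ for $j\in J$ and $y^j\in[0,1]^{\mathcal V}$ for $j\notin J$. Since $J$ is a proper subset, this problem is (1). Strong LP duality gives the claim. $\square$

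**Lemma 3.** *The point $\frac12\mathbf 1_F$ is an optimal LP solution, and $g^*=\phi_0/2$. Suppose that there is no dual optimum at which $0$ minimises every subproblem in $J$. Then there are sets $A\subseteq B\subseteq F$ such that $z=\mathbf 1_A+\mathbf 1_B-\mathbf 1\in\{-1,0,1\}^{\mathcal V}$ satisfies*
$$\phi(A)+\phi(B)+\sum_{e=ab\in\mathcal E^+}(1-\rho^J_e)\,c_e\,(z_a+z_b)_+<\phi_0. \tag{2}$$

*Proof.* Problem (1) has a half-integral minimiser $y=\frac12(\mathbf 1_A+\mathbf 1_B)$ with $A\subseteq B$. For these sets, the left side of (2) equals $2\lambda(J)$.

For $J=\emptyset$, the left side is at least $E(A)+\phi(B)\ge\phi_0$. The choice $A=\emptyset$, $B=F$ attains this bound, which proves the first claim.

Under the hypothesis of the second claim, Lemma 2 gives $\lambda(J)<g^*$, which is (2). Now replace $A$ and $B$ by their intersections with $F$. This does not increase any entry of $z$, and submodularity gives $\phi(X\cap F)\le\phi(X)+\phi(F)-\phi(X\cup F)\le\phi(X)$. So (2) is preserved. $\square$

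## A Proof of Theorem 1

If the claim fails, Lemma 3 applies. Since $\phi(B)\ge\phi_0$, inequality (2) yields
$$\phi(A)+\sum_{e\in\mathcal E^+,\ e\subseteq A}2(1-\rho_e^J)\,c_e<0.$$
Let $U$ range over the components of $(\mathcal V,\mathcal E^-)$. Then $\phi(A)=\sum_U\phi(A\cap U)$. By assumption, $2(1-\rho^J_e)\ge1$ for every violated edge inside a component. The left side is therefore at least $\sum_UE(A\cap U)\ge0$, a contradiction. $\square$

## B Proof of Theorem 2

For each blind tree $k$, fix $A_k$, $B_k$ and $z^k$ as in Lemma 3 with $J=\{k\}$. We first find a cycle for every nonempty set of blind trees. We then show that enough of these cycles are disjoint.

**Lemma B.1.** *For every nonempty set $I$ of blind trees there are a frustrated cycle $C_I$ within $F$ and a set $K_I\subseteq I$ of odd size such that:*

*(a) every node $v$ of $C_I$ satisfies $\{k\in I: z^k_v\ne0\}=K_I$;*

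*(b) for each $k\in K_I$, the cycle $C_I$ contains an edge heavy for $k$.*

*Proof.* Write $z_v=(z^k_v)_{k\in I}$ and $s_v=\sum_{k\in I}z^k_v$. Let $M=\{v:s_v=1\}$. Outside $F$ all entries of $z_v$ equal $-1$, so $M\subseteq F$. Call an edge $ab$ inside $M$ *rigid* in either of two cases:

- it is satisfied and $z_a=z_b$;
- it is violated and heavy for some $k\in I$, and $z_a+z_b$ is twice the $k$-th unit vector.

We claim that some frustrated cycle consists of rigid edges. Suppose not. By Harary's theorem [5], there is a partition $M=M_1\cup M_2$ such that a rigid edge joins the two parts exactly when it is violated. For $1-|I|\le t\le|I|+1$, define
$$X_t=\begin{cases}\{v:s_v\ge2\}\cup M_t,&t\in\{1,2\},\\ \{v:s_v\ge t\},&\text{otherwise.}\end{cases}$$
We compare these sets with the sets $A_k,B_k$ for $k\in I$.

*Nodes.* A node $v$ lies in $s_v+|I|$ of the sets $X_t$, and in the same number of the sets $A_k,B_k$.

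*Satisfied edges.* Such an edge $ab$ is cut by $\|z_a-z_b\|_1$ of the sets $A_k,B_k$. Unless it joins $M_1$ to $M_2$, it is cut by $|s_a-s_b|\le\|z_a-z_b\|_1$ of the sets $X_t$. If it does join them, it is cut by two of the $X_t$ and is not rigid. Then $z_a$ and $z_b$ are different integer vectors with equal sums, so $\|z_a-z_b\|_1\ge2$. Together with the count for nodes, this gives
$$\sum_t\phi(X_t)\le\sum_{k\in I}\big(\phi(A_k)+\phi(B_k)\big). \tag{3}$$

*Violated edges.* For such an edge $e=ab$, let $n_e$ be the number of $t\ge1$ with $e\subseteq X_t$. Put $w_k=(z^k_a+z^k_b)_+\in\{0,1,2\}$ and $W_e=\sum_{k\in I}(1-\rho_e^k)w_k$. The shares sum to at most one, so
$$W_e\ge\sum_kw_k-\max_kw_k\ge s_a+s_b-2. \tag{4}$$
We show that $n_e\le W_e$.

- If $\min(s_a,s_b)\le0$, then $n_e=0$.
- If $\min(s_a,s_b)\ge1$ and $\max(s_a,s_b)\ge2$, then $n_e=\min(s_a,s_b)\le s_a+s_b-2$.
- If $a,b\in M$, then $n_e\le1$, so we may assume $W_e<1$. By (4), at most one $w_k$ is nonzero. The entries of $z_a+z_b$ sum to $2$, so this vector is twice a unit vector, say the $k$-th. Then $W_e=2(1-\rho^k_e)<1$ shows that $e$ is heavy for $k$. Thus $e$ is rigid, it joins $M_1$ to $M_2$, and $n_e=0$.

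Summing (2) over $k\in I$, and using (3) and $n_e\le W_e$, we obtain
$$\sum_{t\le0}\phi(X_t)+\sum_{t\ge1}E(X_t)<|I|\,\phi_0.$$
The first sum has $|I|$ terms, each at least $\phi_0$, and the second sum is nonnegative. This contradiction proves the claim.

Let $C_I$ be a frustrated cycle of rigid edges. Across a rigid edge, each $|z^k_v|$ is unchanged. So all nodes of $C_I$ have the same support $K_I$, and its size is odd because $s_v=1$. This proves (a).

If $k\in K_I$ and no edge of $C_I$ were heavy for $k$, then $z^k$ would change sign exactly at the violated edges of $C_I$. Their number is odd, which is impossible around a cycle. This proves (b). $\square$

Call two partial binary vectors *conflicting* if they differ at a coordinate where both are defined.

**Lemma B.2.** *For each nonempty $I\subseteq\{1,\dots,r\}$, let $\pi_I\in\{0,1\}^I$ have an odd number of ones. Then some $r$ of the vectors $\pi_I$ are pairwise conflicting.*

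*Proof.* For $S\subseteq\{1,\dots,r\}$ and $\alpha\in\{0,1\}^S$, let $f(\alpha)$ be the largest number of pairwise conflicting $\pi_I$ with $I\supseteq S$ and $\pi_I|_S=\alpha$. Let $d$ be the value of $f$ at the empty vector. We must show that $d\ge r$.

Extensions of different vectors in $\{0,1\}^S$ conflict. Hence, for $R\subseteq S$ and $\alpha\in\{0,1\}^R$,
$$f(\alpha)\ge\sum_{\beta\in\{0,1\}^S,\ \beta|_R=\alpha}f(\beta). \tag{5}$$

In the polynomial ring $\mathbb F_2[t_0,t_1,\dots,t_r]$, define
$$D_S=\prod_{\alpha\in\{0,1\}^S}\Big(t_0+\sum_{i\in S}\alpha_it_i\Big)^{f(\alpha)}.$$
For a polynomial $p$, let $p|_R$ be the result of setting $t_i=0$ for all $i\notin R\cup\{0\}$. By (5), the nonzero polynomial $D_S|_R$ divides $D_R$ whenever $R\subseteq S$.

By induction on $|S|$, we construct homogeneous polynomials $p_S$ of degree $d$, in $t_0$ and the $t_i$ with $i\in S$, such that
$$D_S\text{ divides }p_S,\qquad p_S|_R=p_R\ \text{ for all }R\subseteq S.$$
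Start with $p_\emptyset=t_0^d$. Given a nonempty $S$, put $q_R=p_R/(D_S|_R)$ for each $R\subsetneq S$. This is a homogeneous polynomial of degree $d-\deg D_S$. The ring has no zero divisors, so $q_R|_{R'}=q_{R'}$ for $R'\subseteq R$.

Thus a monomial has the same coefficient in all those $q_R$ whose permitted variables include its own. Let $q$ have these coefficients, with coefficient zero for every other monomial. Then $q|_R=q_R$ for all $R\subsetneq S$, and $p_S=D_Sq$ has the required properties.

Finally, let $P(t_1,\dots,t_r)$ be $p_{\{1,\dots,r\}}$ with $t_0=1$. It has degree at most $d$, and $P(0)=1$. For nonempty $I$, the value $P(\mathbf 1_I)$ is the value of $p_I$ at the all-ones point. Since $f(\pi_I)\ge1$, the polynomial $p_I$ has the factor $t_0+\sum_{i\in I}\pi_I(i)t_i$. This factor vanishes there, because $\pi_I$ has an odd number of ones.

Hence $\sum_{t\in\mathbb F_2^r}P(t)=1$. A monomial of degree less than $r$ omits a variable and so sums to zero over $\mathbb F_2^r$. Therefore $d\ge r$. $\square$

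To prove Theorem 2, number the blind trees $1,\dots,r$ and let $\pi_I\in\{0,1\}^I$ be the indicator of $K_I$. Suppose that $\pi_I$ and $\pi_{I'}$ conflict at $k$. By Lemma B.1(a), $z^k$ is zero on all of one of the cycles $C_I,C_{I'}$ and nonzero on all of the other. The two cycles are therefore node-disjoint. Lemma B.2 now gives $r$ node-disjoint frustrated cycles. They lie in $F$, the fractional part of the optimal LP solution $\frac12\mathbf 1_F$. $\square$

## C Proofs of Theorem 3 and Corollary 1

**(i) implies (ii).** Let $e_j=a_jb_j\in C_j$ be heavy for $j$. Choose $\varepsilon>0$ with $\varepsilon n<2\rho^j_{e_j}-1$ for all $j\in I$, and set
$$E(x)=\varepsilon\sum_ix_i+\sum_{j\in I}\Big(2\sum_{ab\in C_j\setminus\{e_j\}}[x_a\ne x_b]-[x_{a_j}\ne x_{b_j}]\Big).$$
Each term in parentheses is nonnegative, so $0$ is the unique MAP assignment.

In the LP relaxation, $e_j$ contributes $2(y_{a_j}+y_{b_j}-1)_+-y_{a_j}-y_{b_j}\ge-1$, and all other terms are nonnegative. Hence $g^*\ge-|I|$. Evaluating (1) at $y=1$ on $C_j$ and $y=\frac12$ elsewhere gives
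$$\lambda(\{j\})\le\varepsilon n-2\rho^j_{e_j}-(|I|-1)<-|I|.$$
By Lemma 2, every tree in $I$ is blind.

The values $\lambda(J)$ depend continuously on the potentials, since the nonlinear contribution of an edge tends to zero with $c_e$. So these strict inequalities, and the uniqueness of the MAP assignment, persist under small perturbations.

**(ii) implies (i) when $|I|\le3$.** By Lemma B.1, it suffices to find sets $I_j\subseteq I$ with $j\in K_{I_j}$ whose vectors $\pi_{I_j}$ are pairwise conflicting. We use induction on $|I|$.

If $K_I=\{j\}$, take $I_j=I$ and apply induction to $I\setminus\{j\}$. Every vector obtained in this way has a one where $\pi_I$ has a zero.

Otherwise $|I|=3$ and $K_I=I$. Orient a pair as $i\to j$ if $K_{\{i,j\}}=\{i\}$. Every tournament on three nodes has a path $i\to j\to k$ through all of them. Take $I_i=\{i,j\}$, $I_j=\{j,k\}$ and $I_k=I$. The first vector conflicts with the other two at $j$, and those two conflict at $k$. $\square$

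**Corollary 1.** Theorem 2 gives the upper bound. For the lower bound, choose $\min(m,\nu(G))$ node-disjoint cycles, an edge $e_j$ on the $j$-th cycle, and a cover by $m$ spanning trees.

If $e_j\notin\mathcal T_j$, take a tree $\mathcal T_k$ that contains $e_j$. By symmetric basis exchange [3], $e_j$ can be swapped with an edge of $\mathcal T_j$ so that both remain spanning trees. The swap preserves the cover and removes only $e_j$ from $\mathcal T_k$. Repeating it, we obtain $e_j\in\mathcal T_j$ for every chosen edge. Give $\mathcal T_j$ more than half of $e_j$ and apply Theorem 3. $\square$

## D Proof of Theorem 4

Compute a half-integral optimal LP solution, with fractional part $\mathcal F$, and an optimal reparametrisation $\psi$. Overwrite $x$ with the LP values outside $\mathcal F$. At each stage we relabel so that the current assignment is $0$, and the words satisfied and violated refer to it.

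By complementary slackness, every optimal reparametrisation vanishes on the support of every optimal edge marginal. This has two consequences:

1. If $e$ has an endpoint outside $\mathcal F$, or if $c_e=0$, then $\psi_e$ vanishes on all assignments that agree with the LP solution outside $\mathcal F$.
2. Inside $\mathcal F$, a satisfied edge has $\psi_e(0,0)=\psi_e(1,1)=0$, and a violated edge has $\psi_e(0,1)=\psi_e(1,0)=0$.

By the first, overwriting did not increase the energy. Call an edge *tight* if $\psi_e(0,0)=0$. Only violated edges inside $\mathcal F$ can fail to be tight.

Suppose that the tight edges do not connect $\mathcal V$, and choose an edge $e=ab$ between two of their components. Let $H$ be the set of tight edges whose endpoints are not joined by a path of satisfied edges. Replace $\psi$ by an optimal reparametrisation that minimises $\psi_e(0,0)$ subject to keeping $H$ tight. This is an LP of polynomial size whose coefficients do not depend on the previous $\psi$. No component is split, because $H$ and the satisfied edges remain tight. If $e$ becomes tight, two components have merged.

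Assume instead that $\psi_e(0,0)>0$. Draw an arc $i\to i'$ whenever $ii'$ is a satisfied edge inside $\mathcal F$ and $\psi_{ii'}$ is positive at $(x_i,x_{i'})=(1,0)$. Let $R_v$ be the set of nodes reachable from $v$, including $v$.

We claim that one of $R_a,R_b$ contains no violated edge $pq$ with $\psi_{pq}(1,1)>0$. Otherwise, for each $v\in\{a,b\}$, choose such an edge in $R_v$ and directed paths from $v$ to $p$ and to $q$. Subtract $\varepsilon(x_i-x_{i'})$ along every arc of each path, and subtract $\varepsilon(x_p+x_q-1)$ from $\psi_{pq}$. For each $v$, the subtracted terms sum to $\varepsilon(2x_v-1)$. We restore the total by adding $2\varepsilon(x_a+x_b-1)$ to $\psi_e$.

Only positive entries decrease, so for small $\varepsilon>0$ the result is an optimal reparametrisation. Each edge from which we subtracted has its endpoints joined by satisfied edges, so it is neither $e$ nor in $H$. Thus $H$ stays tight and $\psi_e(0,0)$ decreases, contradicting minimality.

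Say that $R_a$ has the claimed property, and flip all its nodes. Afterwards every edge meeting $R_a$ is tight:

- consequences 1 and 2 cover the edges with $c_e=0$ or an endpoint outside $\mathcal F$, the satisfied edges inside $R_a$, and the violated edges leaving it;
- the definition of $R_a$ covers the remaining satisfied edges leaving it;
- the claim covers the violated edges inside it.

All other edges are unchanged. So the energy does not increase, no tight edge is lost, and $e$ becomes tight.

After at most $n-1$ such phases the tight edges connect $\mathcal V$. Let $x'$ be the final assignment and $\mathcal T$ any spanning tree of tight edges. At the dual optimum induced by $\psi$ (Section 2.2), $x'$ minimises the subproblem of $\mathcal T$. $\square$

## E Proof of Theorem 5

With labels $\{0,1,2\}$, the multipliers are unary functions $u^j_i$ with $\sum_ju^j_i=0$, and the other definitions are unchanged.

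Take two disjoint triangles joined by a bridge, with no unary potentials. We may take all $\theta^j_i=0$, since another split only shifts the multipliers. On each triangle edge, the label pairs $(0,1)$ and $(1,0)$ cost $0$, the pair $(2,2)$ costs $1$, and all other pairs cost $10$. The bridge costs $1$ at $(2,2)$ and $0$ elsewhere.

A triangle not labelled entirely by $2$ costs at least $10$. So $x^*=(2,\dots,2)$, of energy $7$, is the unique MAP assignment.

Each spanning tree $\mathcal T_j$ has two complementary proper colourings by $\{0,1\}$, and $E_j$ vanishes on both. The minimum of subproblem $j$ is at most their average value $\frac12\sum_i(u^j_i(0)+u^j_i(1))$. These bounds sum to $0=g(0)$. At any dual optimum they therefore all hold with equality, and each such colouring $x'$ minimises its subproblem.

Suppose that $x^*$ also minimises subproblem $j$. Exchange the labels of $x^*$ and $x'$ on one triangle, obtaining two new assignments. The sum of their unary and triangle terms is unchanged, and neither labels the bridge $(2,2)$. Their total value is thus smaller by the share of the bridge in $\mathcal T_j$. This share is positive, because every spanning tree contains the bridge. One of the new assignments then lies below the minimum, a contradiction. $\square$
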